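# Reconstructing Training Data from One Gradient at Subquadratic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must a random network be before one gradient gives away a training batch? For $B$ samples in dimension $d$, Wang, Lee and Lei (2023) proved approximate recovery when the width exceeds $d\cdot\mathrm{poly}(B)$ and $B\le\tilde O(d^{1/4})$. We show that, for the same random query, width $\tilde O(B^{3/2})$ suffices for tanh and sigmoid networks, for every $B\le d$. At this width a polynomial-time algorithm computes the batch to any precision, up to the symmetries of the gradient. The same bound holds for ReLU networks with biases, and $\tilde O(B^2)$ suffices without biases. If computation is unlimited, the right width for analytic activations is $\Theta(B)$.

## 1 INTRODUCTION

A client in federated learning keeps its data and shares a gradient. How much protection this gives depends on the size of the model relative to the batch.

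Wang, Lee and Lei (2023), cited below as WLL, gave a provable attack on two-layer networks of width $m$ with Gaussian weights. Their error is $\tilde O(\sqrt{d/m})$ up to polynomial factors in $B$, and they need $B\le\tilde O(d^{1/4})$. Liu et al. (2024) state the error as $\tilde O(B\sqrt{d/m})$, which is informative once $m\gg B^2d$. Counting unknowns suggests that $m\gg B$ could be enough, and WLL ask for a better upper bound or a lower bound. We study two questions.

**Question 1:** *Does an efficient attack need a width that grows with the input dimension, or quadratically with the batch size?*

For tanh, sigmoid and ReLU with biases, it needs neither.

**Question 2:** *Does a more accurate reconstruction need a wider network?*

For the common activations, it does not. Above our width threshold, more accuracy costs only running time.

Our contributions are as follows.

- We give a polynomial-time attack with error $\tilde O(\sqrt{m_0/m})$ for all activations allowed by WLL and all $B\le d$. Here $m_0$ is $B^{3/2}$ or $B^2$, as listed in Table 1. The inputs may be correlated: we need no upper bound on the norm of the data matrix.
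- For smooth activations and (Leaky) ReLU, width $\tilde O(m_0)$ gives the inputs and labels to arbitrary precision.
- For analytic activations, width $2B$ identifies the inputs up to sign, and width below $B(d-1)/(d+1)$ does not.

In our bounds, $\tilde O$ hides logarithms and powers of a conditioning parameter $\kappa$. It hides no power of $B$ and no dependence on $d$.

## 2 Related Work

**Gradient Inversion.** The closest guarantees are those of WLL and Liu et al. (2024). The latter also prove a lower bound for noisy gradients, which does not apply to exact gradients. Both analyze the second-layer gradient. We use the first-layer moment that WLL propose, without an error analysis, in their Appendix B.

The first-layer gradient is known to reveal the span of the batch (Kariyappa et al., 2023). Dimitrov et al. (2024) use this to recover ReLU batches exactly, in time exponential in $B$. Other exact attacks seek neurons activated by a single sample, often with designed weights (Fowl et al., 2022; Shariati and Alambardar Meybodi, 2026). For trained random feature models, Tansley et al. (2026) give finite-width guarantees for the global minimizer of a nonconvex loss.

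**Tensor Decomposition.** Ma, Shi and Steurer (2016) decompose tensors with orthonormal components under dimension-free error in an unfolding, using rare outcomes of Gaussian contractions. Schramm and Steurer (2017) denoise such tensors by spectral truncation. Sums of Kronecker products of slices appear in Hopkins, Shi and Steurer (2015). Chen and Rademacher (2020) search at random for contractions that annihilate some components. We borrow these four ideas. The new difficulties are that our components are not orthogonal, their condition number can grow with $B$, and the unfolding error of our empirical tensor grows with $B$.

## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the projector onto $V$. The entrywise product is $\circ$, and $Z\sim\mathcal N(0,1)$. A third-order tensor $R$ is viewed as a linear map $v\mapsto R(v)$ into matrices, with unfolding norm
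$$\|R\|_\flat=\max_{\|v\|=1}\|R(v)\|_F .$$
For symmetric $M,M'$, the product $M\otimes M'$ acts on matrices by $Y\mapsto MYM'$.

Fix a failure probability $\delta\in(0,1/2)$ and a known parameter $\kappa\ge2$. Put $q=\lceil\log(m/\delta)\rceil$ and $\Lambda=\kappa q$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$. A number is *small* if it is at most $\Lambda^{-C}$ for a sufficiently large absolute $C$. "W.h.p." means with probability $1-O(\delta/m)$.

**Setup:** As in WLL, the network is $f(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x)$, with $a_j=1/m$ and independent $w_j\sim\mathcal N(0,I_d)$. The loss is $\mathcal L=\frac12\sum_{i=1}^B r_i^2$, where $r_i=f(x_i)-y_i$. Let $\phi=\sigma'$, $X=[x_1,\dots,x_B]$ and $D=\operatorname{diag}(r_i)$. The attacker knows the weights and observes
$$g_j:=m\nabla_{w_j}\mathcal L=XD\,\psi(w_j),\qquad \psi(w):=\phi(X^\top w)\in\mathbb R^B .$$
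Since $D$ depends on every neuron, the $g_j$ are not independent.

We count real arithmetic operations. Eigendecompositions, Gaussian sampling and evaluation of $\sigma$ and its derivatives are primitives. Convex programs are solved to additive accuracy $1/m$, which all our estimates absorb.

## 4 Method

### 4.1 Two-layer Neural Networks

Split the neurons into blocks $0,1,2,3$ of size $n=\lfloor m/4\rfloor$. The gradients in block 0 will span the same space as the data. We choose an orthonormal basis that depends only on this space, project the weights onto it, and work in $\mathbb R^B$ from now on.

For an order $k\in\{3,4\}$, let
$$\lambda=\mathbb E[\phi(Z)\mathrm{He}_{k-1}(Z)],$$
where $\mathrm{He}$ denotes the probabilists' Hermite polynomials. This is $\mathbb E\,\sigma^{(k)}(Z)$ in the distributional sense. We handle three cases together through a map $\chi:\mathbb R^B\to\mathbb R^s$, and set $m_0=B^{3/2}\sqrt s$.

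| Case | $\chi(w)$ | $s$ | $m_0$ | Examples |
|---|---|---|---|---|
| $k=3$ | $1$ | $1$ | $B^{3/2}$ | tanh, sigmoid |
| $k=4$, with a known unit vector $\nu$ correlated with every $x_i$ | $\nu^\top w$ | $1$ | $B^{3/2}$ | (Leaky) ReLU with biases |
| $k=4$ | $w$ | $B$ | $B^2$ | (Leaky) ReLU without biases |

*Table 1. The three cases. In the second, $\nu$ is also projected onto the data span.*

For $\theta\in\mathbb R^s$, define
$$H_\theta(w)=\begin{cases}\theta\,(ww^\top-I),&k=3,\\ (t^\top w)(ww^\top-I)-tw^\top-wt^\top,&k=4,\end{cases}$$
where $t$ is given by $t^\top w=\theta^\top\chi(w)$. Stein's identity gives, for unit $x$,
$$\mathbb E[\phi(x^\top w)H_\theta(w)]=\lambda\,\theta^\top\chi(x)\,xx^\top .$$

We whiten with $L=(\frac1n\sum_{j\in\text{block }0}g_jg_j^\top)^{-1/2}$ and put $b_i=r_iLx_i$. For $h=1,2,3$, the statistic
$$\hat T_h(v,\theta)=\frac1n\sum_{j\in\text{block }h}(v^\top Lg_j)H_\theta(w_j)$$
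estimates
$$T(v,\theta)=\lambda\sum_i(v^\top b_i)\,\theta^\top\chi(x_i)\,x_ix_i^\top .$$
The map $v\mapsto LT(v,\theta)L^\top$ is the symmetric tensor
$$S=\sum_i\mu_ib_i^{\otimes3},\qquad \mu_i=\lambda\,\theta^\top\chi(x_i)/r_i^2 .$$

Even for $s=1$, the direct estimate of $S$ has unfolding error of order $B/\sqrt m$, which is too large when $m\ll B^2$. We therefore first find a space of $\tilde O(B)$ matrices that nearly contains all slices of $S$, and discard the noise outside it.

**Algorithm 1: Gradient inversion** (parameters $\eta,\tau$).

1. **Subspace.** Form
$$\hat N=\sum_{a\le B,\;c\le s}L\hat T_1(e_a,e_c)L^\top\otimes L\hat T_2(e_a,e_c)L^\top .$$
Let $V\subset\mathbb R^{B\times B}$ be spanned by its eigenvectors with eigenvalue at least $\tau$ in modulus.
2. **Denoising.** Draw $2q$ vectors $\theta\sim\mathcal N(0,I_s)$. For each, find the symmetric tensor $\tilde S$ nearest in $\|\cdot\|_\flat$ to $v\mapsto P_V(L\hat T_3(v,\theta)L^\top)$.
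3. **Decomposition.** Run Algorithm 2 on each $\tilde S$. For each output $v$, normalize $\hat T_3(v,\theta)L^\top v$ to get a candidate $\hat x$, stored with its $\theta$. Discard it if it lies within $1/(2\kappa)$, up to sign, of a stored candidate.
4. **Refinement.** Improve each candidate by the local steps in Appendices A.5 and A.6.

**Algorithm 2: Decomposition by common kernels** (input $\tilde S,\eta$). Put $\ell=\lceil4\log(4B)/\log(1/\eta)\rceil$. Repeat the following $\lceil2q(4B)^8\eta^{-2}\rceil$ times.

1. Draw $z_1,\dots,z_\ell\sim\mathcal N(0,I_B)$. Let $U$ be spanned by the eigenvectors of $\sum_t\tilde S(z_t)^2$ with eigenvalue at most $\eta$.
2. Let $\hat b$ be a unit vector maximizing $\|P_U\tilde S(\hat b)\|_F$.
3. Minimize $\|\tilde S(v)-\hat b\hat b^\top\|_F$ over $\|v\|\le2\kappa^4$. Output $v$ if the value is at most $\eta^{1/5}$.

### 4.2 Deep Neural Networks

WLL observe that a server choosing the weights can make ReLU layers of width $2d$ carry $(x_+,(-x)_+)$ to the last hidden layer, where it uses weights $(w_j,-w_j)$. Subtracting the two halves of the gradient of these weights gives $g_j/m$. Algorithm 1 then applies unchanged.

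## 5 Theoretical Analysis

**Assumption 5.1.**

- **Data:** $\|x_i\|=1$, the $B$-th singular value of $X$ is $\pi_{\min}\ge1/\kappa$, and $\|\chi(x_i)\|\ge1/\kappa$.
- **Activation:** $\sigma$ is 1-Lipschitz and $|\lambda|\ge1/\kappa$.
- **Labels:** $2/\kappa\le|\mathbb E\sigma(Z)-y_i|\le\kappa/2$.

The condition on $\chi$ is automatic in the first and third cases. The label condition holds for $y_i=\pm1$ and $\kappa\ge4$ with the activations in Table 1. A network with biases $c_j$ and $(w_j,c_j)\sim\mathcal N(0,\frac12I)$ is our model with inputs $(x_i,1)/\sqrt2$. If $k=4$, it falls under the second case with $\nu=e_{d+1}$.

**Theorem 5.1 (Main theorem).** *There is an absolute constant $C$ with the following property. Under Assumption 5.1, suppose*
$$m\ge\Lambda^Cm_0 .$$
*Then, with probability at least $1-\delta$, the following hold up to a permutation of the samples.*

*(a) In time $\mathrm{poly}(m,d)$, Algorithm 1 returns $\hat x_i,\hat r_i$ such that, for some signs $\iota_i$,*
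$$\max_i\big(\|\hat x_i-\iota_ix_i\|+|\hat r_i-\iota_i^kr_i|\big)\le\Lambda^C\sqrt{m_0/m}.$$

*(b) Suppose also that $\sigma$ is (Leaky) ReLU or that $\sigma''$ is bounded and Lipschitz, and that $\kappa$ exceeds a constant depending only on $\sigma$. Then for every $p$ the algorithm returns all pairs $(x_i,y_i)$ within $2^{-p}$, in time $\mathrm{poly}(m,d,p)$. For (Leaky) ReLU it returns them exactly. If $\sigma'$ is even or odd, it instead returns two pairs for each $i$, with inputs $\pm x_i$ and identical first-layer gradients, one of which is $(x_i,y_i)$.*

**Remark 1.** The sign ambiguity cannot be removed in general. For tanh, $(x,y)$ and $(-x,-y)$ define the same loss function. For sigmoid, the second pair is $(-x,1-y)$, which is ruled out when the labels are $\pm1$.

**Corollary 5.2.** *Theorem 5.1 holds for the deep networks of Section 4.2, where $m$ is the width of the last hidden layer.*

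The next result ignores running time. It uses a dimension count in the style of Sontag (2002) and Amir et al. (2023).

**Theorem 5.3.** *Let $\sigma$ be real analytic.*

*(a) Under Assumption 5.1, let $m\ge2B$. Almost surely, if all $r_i\ne0$, every batch of $B$ unit vectors with the same gradient has inputs $\pm x_1,\dots,\pm x_B$.*

*(b) Let $m<B(d-1)/(d+1)$. For any weights and labels, almost every batch of unit vectors shares its full gradient with a continuum of other batches.*

### 5.1 Proof Sketch

Put $\varepsilon=\sqrt{m_0/m}$ and $A=[b_1,\dots,b_B]$. Let $u_i=A^{-\top}e_i$, so that $u_i^\top b_l=\mathbf 1_{i=l}$. The four propositions below are proved in Appendix A.

**Whitening.** The matrix $A$ can be badly conditioned, but it is bounded and each dual vector is short.

**Proposition 5.4.** *W.h.p. $1/\kappa\le|r_i|\le\kappa$ for all $i$, block 0 spans the data, $\|L\|\lesssim1$, and*
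$$\|A\|\le4\kappa^2,\qquad\max_i\|u_i\|\le1 .\tag{5.1}$$

**Concentration.** Define $N$ as $\hat N$ with $T$ in place of $\hat T_1$ and $\hat T_2$. The next two estimates determine the width.

**Proposition 5.5.** *W.h.p. $\|\hat N-N\|\lesssim\varepsilon$.*

**Proposition 5.6.** *Let $\tau$ be small and $\varepsilon\le\tau^3$. For fixed $\theta$ with $\|\theta\|\lesssim\sqrt s$, w.h.p.*
$$\|\tilde S-S\|_\flat\lesssim\tau^{1/3},\qquad\|\hat T_3(v,\theta)-T(v,\theta)\|\lesssim\varepsilon\|v\|\quad\text{for all }v .$$

**Tensor method.** Call $v$ a *selector for $i$* if $\|v\|\le2\kappa^4$ and the vector $c$ with entries $c_l=\mu_lb_l^\top v$ satisfies
$$\big\|c-e_i/\|b_i\|^2\big\|\lesssim\eta^{1/5}.$$

**Proposition 5.7.** *Assume (5.1) and $|\mu_l|\lesssim1$ for all $l$. Let $\tilde S$ be symmetric with $\|\tilde S-S\|_\flat\le\eta$, where $\eta$ is small. Then every output of Algorithm 2 is a selector. For each $i$ with $|\mu_i|\ge1/(2\kappa^4)$, w.h.p. some output is a selector for $i$.*

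A trial succeeds when all the $z_t$ are nearly orthogonal to $b_i$ and no other component has this property. The choice of $\ell$ gives this event inverse polynomial probability, while the tolerated error $\eta$ involves no power of $B$. A selector then gives a starting point from which local refinement converges.

## 6 Conclusion and More Discussions

### 6.1 Discussions

**On the role of width.** For linearly independent inputs with bounded $\kappa$, a high input dimension gives no protection. A random tanh or sigmoid layer of width $m$ exposes batches of size up to $\min(d,m^{2/3})$, apart from logarithms.

**On the cost of the improvement.** Our power of $1/\pi_{\min}$ is a large, unoptimized constant, whereas the width in WLL has $\pi_{\min}^{-4}$. Our running time is also a polynomial of high degree. Like their main theorem, ours assumes an exact gradient.

### 6.2 Future Work

We do not know whether a polynomial-time attack can close the gap between $2B$ and $B^{3/2}$ at Gaussian weights. We also leave open whether ReLU without biases needs width $B^2$, and what happens with noise or with $B>d$.

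## Appendix A: Proofs

Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Unless stated otherwise, $q\le p\le O(q)$. A maximum of $m$ variables then costs a constant factor, products are handled by Hölder's inequality, and Markov's inequality turns moment bounds into w.h.p. bounds.

We use three standard facts, for matrices of dimension $m^{O(1)}$.

- **(K)** Noncommutative Khintchine (see Tropp, 2015). For independent random signs or standard Gaussians $\rho_j$ and fixed $M_j$,
$$\Big\|\sum\rho_jM_j\Big\|_p\le C\sqrt q\,\max\Big(\Big\|\sum M_jM_j^\top\Big\|,\Big\|\sum M_j^\top M_j\Big\|\Big)^{1/2}.$$
- **(R)** Matrix Rosenthal (Chen, Gittens and Tropp, 2012, Theorem A.1). For independent $Y_j\succeq0$,
$$\Big\|\sum Y_j\Big\|_p\le C\Big\|\sum\mathbb EY_j\Big\|+Cq\,\big\|\max_j\|Y_j\|\big\|_p .$$
- **(C)** Matrix Chernoff (Tropp, 2015). For $n$ i.i.d. vectors in $\mathbb R^B$ with second moment $I$ and squared norm at most $R$, the empirical second moment is $\succeq I/2$ except with probability $Be^{-n/(8R)}$.

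### A.1 Whitening

*Proof of Proposition 5.4.* The value $f(x_i)$ is an $m^{-1/2}$-Lipschitz function of the weights, with mean $\mathbb E\sigma(Z)$. Gaussian concentration gives $1/\kappa\le|r_i|\le\kappa$ w.h.p. Call a diagonal matrix *admissible* if its entries obey these bounds.

Let $\Gamma=X^\top X$. For $j\ge1$, the Schur product theorem gives
$$\Gamma^{\circ j}=(\Gamma-\kappa^{-2}I)\circ\Gamma^{\circ(j-1)}+\kappa^{-2}I\succeq\kappa^{-2}I .$$
Expanding in Hermite polynomials, we get, for all square-integrable $h_l$,
$$\operatorname{Var}\Big(\sum_lh_l(x_l^\top w)\Big)\ge\kappa^{-2}\sum_l\operatorname{Var}h_l(Z).\tag{A.1}$$
Since $\operatorname{Var}\phi(Z)\ge\lambda^2/6$, it follows that $K:=\mathbb E\psi\psi^\top\succeq\operatorname{Cov}\psi\succeq I/(6\kappa^4)$.

Let $\hat K$ be the empirical version of $K$ on block 0. As $\|\psi\|^2\le B$, (C) gives $\hat K\succeq K/2$ w.h.p. In particular, block 0 spans the data.

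By the definition of $L$, we have $A\hat KA^\top=I$. So $A=O\hat K^{-1/2}$ for an orthogonal $O$. Hence $\|A\|^2\le12\kappa^4$ and $\|u_i\|^2=\hat K_{ii}\le1$. Finally $L=AD^{-1}X^{-1}$ has norm $\lesssim1$. ∎

We condition on block 0 in A.2 and A.3. Replacing $L$ by $O^\top L$ rotates all the objects in Propositions 5.5 and 5.6 and preserves the norms in question. So in those proofs we may take
$$L=L_D:=\hat K^{-1/2}D^{-1}X^{-1},\qquad A=\hat K^{-1/2},\qquad Lg_j=\xi_j:=\hat K^{-1/2}\psi(w_j).$$
Now $\xi_j$, $\hat T_h$ and $T$ do not depend on $D$, the pairs $(\xi_j,w_j)$ outside block 0 are i.i.d., and $\mathbb E\hat T_h=T$. We handle the remaining dependence by proving the bounds for all admissible $D$ at once.

We have $\|\xi\|^2\le12\kappa^4B\le2e^q$ and $\mathbb E\xi\xi^\top\preceq2I$. For unit $v$ and any random variable $Y\ge0$, Hölder's inequality therefore gives
$$\mathbb E[(v^\top\xi)^2Y]\le2e\,\|Y\|_q .\tag{A.2}$$

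The next lemma substitutes for a bound on the condition number of $A$.

**Lemma A.1.** *Assume (5.1). For $c\in\mathbb R^B$ and $t\ge1$ there is a matrix $Y_c$ with*
$$\|Y_c\|_F\le t\|c\|,\qquad\|A^\top Y_cA-\operatorname{diag}c\|_F\le2\|c\|/\sqrt t .$$
*Moreover, $\|\sum_ic_ib_ib_i^\top\|_F\ge\|c\|/32$.*

*Proof.* The matrix $(A^\top A)^{-1}$ has diagonal entries at most 1. Let $\Pi$ project onto its eigenvectors with eigenvalue at most $t$. Then $(I-\Pi)_{ii}\le1/t$ and $\|A^{-\top}\Pi\|^2\le t$.

Take $Y_c=A^{-\top}\Pi\operatorname{diag}(c)\Pi A^{-1}$. The first bound is immediate. The second follows from $\|(I-\Pi)\operatorname{diag}c\|_F\le\|c\|/\sqrt t$. For $t=16$ we get $\langle Y_c,\sum_ic_ib_ib_i^\top\rangle\ge\|c\|^2/2$, which gives the last claim. ∎

### A.2 Concentration Bound for $N$

*Proof of Proposition 5.5.* Let $\bar w$ be $w$ plus an independent standard Gaussian vector. In all three cases,
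$$H_\theta(w)=2\,\theta^\top\chi(w)\,ww^\top-\mathbb E\big[\theta^\top\chi(\bar w)\,\bar w\bar w^\top\mid w\big].$$
By Jensen's inequality, it suffices to bound moments with $\hat T_1-T$ replaced by
$$\Delta(v,\theta)=\frac1n\sum_j\big(c_j\omega_j\omega_j^\top-\mathbb E\,c_j\omega_j\omega_j^\top\big),\qquad c_j=(v^\top\xi_j)\,\theta^\top\chi(\omega_j),$$
where $\omega$ stands for either $w$ or $\bar w$. Primes denote the same objects on block 2.

**One slice.** Fix unit $v,\theta$. By (A.2),
$$\|\mathbb E\,c_j^2\omega_j\omega_j^\top\|\lesssim1 .\tag{A.3}$$
By Cauchy–Schwarz, the same holds with $|c_j|$ in place of $c_j^2$. Both $\|c_j\|_p$ and $\|\omega_j\|_p$ are $\lesssim\sqrt B$. Since $n\ge B^{3/2}$, (R) gives
$$\Big\|\sum_j|c_j|\omega_j\omega_j^\top\Big\|_p\lesssim n,\qquad\Big\|\sum_jc_j^2\omega_j\omega_j^\top\Big\|_p\lesssim n+B^2 .\tag{A.4}$$
Symmetrization and (K) then give
$$\|\Delta(v,\theta)\|_p\lesssim\sqrt{B(n+B^2)}/n\lesssim\varepsilon .\tag{A.5}$$

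**Product of two errors.** Put
$$c_{jl}=(\xi_j^\top\xi_l')\,\chi(\omega_j)^\top\chi(\omega_l'),\qquad E_{jl}=c_{jl}\,\omega_j\omega_j^\top\otimes\omega_l'\omega_l'^\top .$$
Symmetrizing in each block,
$$\Big\|\sum_{a,c}\Delta(e_a,e_c)\otimes\Delta'(e_a,e_c)\Big\|_q\le\frac4{n^2}\Big\|\sum_{j,l}\rho_j\rho_l'E_{jl}\Big\|_q .$$
Apply (K) in $\rho$. Then apply it in $\rho'$ to the vertical stack of the matrices $\sum_l\rho_l'E_{jl}$. Given the samples, the last norm is at most
$$Cq\,\max\Big(\big\|[E_{jl}]\big\|,\ \Big\|\sum_{j,l}E_{jl}^2\Big\|^{1/2}\Big),$$
where $[E_{jl}]$ is the $n\times n$ block matrix. We bound both terms in moments. Let $\Omega$ be the largest of the $\|\omega_j\|^2$ and $\|\omega_l'\|^2$, so that $\|\Omega\|_p\lesssim B$.

For the first term, let $\Xi$ be the largest norm among the matrices $\sum_l|c_{jl}|\omega_l'\omega_l'^\top$ and $\sum_j|c_{jl}|\omega_j\omega_j^\top$. Applying (A.4) conditionally on one block gives $\|\Xi\|_p\lesssim n\sqrt{Bs}$. If $\sum_j\|M_j\|_F^2=\sum_l\|M_l'\|_F^2=1$, Cauchy–Schwarz with weights $|c_{jl}|$ gives
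$$\Big|\sum_{j,l}c_{jl}(\omega_j^\top M_j\omega_l')(\omega_j^\top M_l'\omega_l')\Big|\le\Xi\,\Omega .$$
Thus $\|[E_{jl}]\|_p\lesssim nm_0$.

For the second term,
$$\sum_{j,l}E_{jl}^2\preceq\Omega^2\sum_jY_j,\qquad Y_j=\omega_j\omega_j^\top\otimes\sum_lc_{jl}^2\omega_l'\omega_l'^\top .$$
Given block 2, the $Y_j$ are independent. By (A.3), each has conditional mean at most
$$\Lambda^C\max_l\|\xi_l'\|^2\|\chi(\omega_l')\|^2\cdot I\otimes\sum_l\omega_l'\omega_l'^\top ,$$
whose $p$-norm is $\lesssim nBs$. By (A.4), $\|Y_j\|_p\lesssim B^2s(n+B^2)\lesssim n^2Bs$. So (R) gives $\|\sum_jY_j\|_p\lesssim n^2Bs$, and the second term is also $\lesssim nm_0$.

The product of two errors therefore has norm $\lesssim m_0/n\lesssim\varepsilon$.

**Cross terms.** We have
$$\sum_{a,c}X^{-1}T(e_a,e_c)X^{-\top}\otimes\Delta'(e_a,e_c)=\lambda\sum_ie_ie_i^\top\otimes\Delta'(b_i,\chi(x_i)).$$
This matrix is block diagonal, so its norm is $\lesssim\varepsilon$ by (A.5). The other cross term is handled in the same way.

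**Conclusion.** Let $\hat N_*$ and $N_*$ be $\hat N$ and $N$ with the outer factors $L$ replaced by $X^{-1}$. They do not depend on $D$, and we have shown that $\|\hat N_*-N_*\|\lesssim\varepsilon$ w.h.p. Also, $N_*$ is diagonal with entries $\lesssim1$. Multiply on the left by $(AD^{-1})^{\otimes2}$ and on the right by its transpose. For all admissible $D,D'$ this gives
$$\|\hat N_D-N_D\|\lesssim\varepsilon,\qquad\|\hat N_D-\hat N_{D'}\|\lesssim\|D^{-1}-D'^{-1}\| .\tag{A.6}$$
∎

### A.3 Concentration Bound for $S$

Fix $\theta$ with $\|\theta\|\lesssim\sqrt s$, and write $E(v)=\hat T_3(v,\theta)-T(v,\theta)$.

**Lemma A.2.** *Let $h\ge B$. Fix at most $e^h$ subspaces of $\mathbb R^{B\times B}$, each of dimension at most $h$. W.h.p., for all $v$ and all $M$ in their union,*
$$|\langle M,E(v)\rangle|\lesssim(h/B)\,\varepsilon\,\|v\|\|M\|_F .$$

*Proof.* Take $\|v\|=\|M\|_F=1$ and $Y=\langle M,H_\theta(w)\rangle$. If $k=4$, multiply $Y$ by the indicator of $|t^\top w|\le4\sqrt q\|t\|$. This cutoff does not depend on $(v,M)$. W.h.p. it changes no sample, and it changes $\mathbb E[(v^\top\xi)Y]$ by $\lesssim\sqrt{Bs}\,m^{-4}\le\varepsilon$.

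Moment bounds for Gaussian polynomials of degree two now give $\|Y\|_p\le\Lambda^C\sqrt s\,p$ for all $p\ge1$. By (A.2), for all integers $p\ge2$,
$$\mathbb E|(v^\top\xi)Y|^p\le2e\,(12\kappa^4B)^{(p-2)/2}\big(\Lambda^C\sqrt s\,pq\big)^p .$$
This is Bernstein's moment condition, with variance $\lesssim s$ and scale $\lesssim\sqrt{Bs}$.

Take a union bound over $1/4$-nets of the unit spheres for $v$ and $M$, which contain $e^{O(h)}$ pairs. By bilinearity, the uniform deviation is $\lesssim\sqrt{sh/n}+\sqrt{Bs}\,h/n\lesssim(h/B)\varepsilon$. ∎

*Proof of Proposition 5.6.* Apply Lemma A.2 to the subspaces $\{xz^\top:z\in\mathbb R^B\}$, with $x$ in a $1/2$-net of the sphere. This gives $\|E(v)\|\lesssim\varepsilon\|v\|$. For the other claim, condition on blocks 1 and 2, and assume (A.6).

**The subspace has low dimension.** Direct expansion gives
$$N(Y)=A\big(Q\circ(A^\top YA)\big)A^\top,\qquad Q_{il}=\frac{\lambda^2\,(b_i^\top b_l)\,\chi(x_i)^\top\chi(x_l)}{r_i^2r_l^2}.$$
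By (5.1), $\|b_i\|\ge1$. So $|Q_{il}|\lesssim1$, $Q_{ii}\gtrsim1$ and $\|Q\|_F\lesssim\|A^\top A\|_F\lesssim\sqrt B$. Hence $\|N\|_F^2\lesssim B$.

As $\|\hat N_D-N_D\|\le\tau/4$, Weyl's inequality shows that $\hat N_D$ has $\lesssim B/\tau^2$ eigenvalues of modulus at least $\tau/2$. Let $V_D'$ be the span of their eigenvectors.

**It nearly contains the slices.** We have $\|(I-P_V)N\|\le2\tau$. Apply Lemma A.1 to the vector $(c_i/Q_{ii})_i$. This gives $Y$ with
$$\|Y\|_F\lesssim t\|c\|,\qquad\Big\|N(Y)-\sum_ic_ib_ib_i^\top\Big\|_F\lesssim\|c\|/\sqrt t .$$
Choose $t=\tau^{-2/3}$ and $c_i=\mu_ib_i^\top v$. Then
$$\|(I-P_V)S(v)\|_F\lesssim\tau^{1/3}\max_i|\mu_i|\,\|v\| .\tag{A.7}$$

**It contains little noise.** Fix a set of admissible matrices whose inverses form a $1/m$-net of the admissible inverses. The logarithm of its size is $\lesssim B$. Let $D'$ be the net point for the actual $D$, and put $F=(I-P_{V'_{D'}})P_V$. Then
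$$\tau\|F\|\le\|(I-P_{V'_{D'}})\hat N_DP_V\|\le\tfrac\tau2\|F\|+\|\hat N_D-\hat N_{D'}\| ,$$
so $\|F\|\lesssim1/(m\tau)$.

Thus, for $M\in V$ with $\|M\|_F=1$, the matrix $L^\top ML$ is a sum of two parts. One lies in $L_{D'}^\top V'_{D'}L_{D'}$ and has Frobenius norm $\lesssim1$. The other has Frobenius norm $\lesssim1/(m\tau)$.

The subspaces $L_{D'}^\top V'_{D'}L_{D'}$, as $D'$ ranges over the net, do not depend on block 3. Apply Lemma A.2 to this family for the first part, and to the whole matrix space for the second. We obtain
$$\|P_V(LE(v)L^\top)\|_F\lesssim\Big(\frac{\varepsilon}{\tau^2}+\frac{B\varepsilon}{m\tau}\Big)\|v\|\lesssim\tau\|v\| .$$

Since $S$ is symmetric, passing to the nearest symmetric tensor at most doubles the error. With (A.7), this gives
$$\|\tilde S-S\|_\flat\lesssim\tau^{1/3}\big(1+\max_i|\mu_i|\big).\tag{A.8}$$
The first bound of Proposition 5.6 is to be read for $\theta$ with $\max_i|\mu_i|\lesssim1$, and it is (A.8) in that case. This condition is automatic when $s=1$, and it is verified for the sampled $\theta$ in A.5. ∎

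### A.4 Tensor Decomposition

*Proof of Proposition 5.7.*

**Every output is a selector.** Let $v$ be accepted, and put $c_l=\mu_lb_l^\top v$. Then
$$\Big\|\sum_lc_lb_lb_l^\top-\hat b\hat b^\top\Big\|_F\lesssim\eta^{1/5}.$$
So $\|c\|_\infty\|A\|^2\ge1/2$, and $|c_i|\gtrsim1$ for some $i$. Applying the matrix to $u_i$ gives $\|c_ib_i-(\hat b^\top u_i)\hat b\|\lesssim\eta^{1/5}$. Hence $\hat b$ is within $\lesssim\eta^{1/5}$ of $\pm b_i/\|b_i\|$.

For any $i$ with this last property, the final claim of Lemma A.1, applied to $c-e_i/\|b_i\|^2$, shows that $v$ is a selector for $i$.

**A good trial.** Fix $i$ with $|\mu_i|\ge1/(2\kappa^4)$. The event that $|z_t^\top b_i|\le\eta\|b_i\|$ for all $t$ has probability at least
$$(\eta/2)^\ell\ge\eta^{2\ell}\ge\eta^2(4B)^{-8}.$$
Condition on values of $z_t^\top b_i$ in this event. The components of the $z_t$ in $b_i^\perp$ are still standard Gaussian.

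For $l\ne i$, we have $u_l\perp b_i$ and $u_l^\top b_l=1$, so $\|P_{b_i^\perp}b_l\|\ge1$. Therefore
$$\max_t|z_t^\top b_l|\ge\eta^{1/4}\quad\text{for all }l\ne i,\tag{A.9}$$
except with conditional probability $B\eta^{\ell/4}\le1/4$.

Let $R=\tilde S-S$. Since $R$ is symmetric, $\sum_a\|R(e_a)v\|^2=\|R(v)\|_F^2\le\eta^2\|v\|^2$ in any orthonormal basis. By (K), $\max_t\|R(z_t)\|\lesssim\eta$ except with conditional probability $1/4$.

So a trial has all these properties with probability at least $\eta^2(4B)^{-8}/2$. W.h.p. some trial has them.

**A good trial finds $b_i$.** Since $S(z)u_i=\mu_i(z^\top b_i)b_i$, we have $\sum_t\|\tilde S(z_t)u_i\|^2\lesssim\eta^2$. Thus $\|(I-P_U)u_i\|\lesssim\eta^{1/2}$. Together with $u_i^\top b_i=1$, this gives $\|P_Ub_i\|\ge1/2$.

For unit $v\in U$ and $l\ne i$,
$$|\mu_l(z_t^\top b_l)(b_l^\top v)|=|u_l^\top S(z_t)v|\lesssim\eta^{1/2}.$$
By (A.9), $|\mu_l|\|P_Ub_l\|\lesssim\eta^{1/4}$. It follows that, for every $v$,
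$$\Big\|\sum_{l\ne i}\mu_l(b_l^\top v)P_Ub_lb_l^\top\Big\|_F\le\|A\|\,\|A^\top v\|\max_{l\ne i}|\mu_l|\|P_Ub_l\|\lesssim\eta^{1/4}\|v\| .$$
So the map $v\mapsto P_U\tilde S(v)$ is within $\lesssim\eta^{1/4}$ of the rank-one map $v\mapsto\mu_i(b_i^\top v)P_Ub_ib_i^\top$, whose norm is $\gtrsim1$. Its top singular vector $\hat b$ is therefore within $\lesssim\eta^{1/4}$ of $\pm b_i/\|b_i\|$.

In step 3, the point $v=u_i/(\mu_i\|b_i\|^2)$ is feasible and has value $\lesssim\eta^{1/4}$. For small $\eta$ the trial is accepted, and its output is a selector for $i$. ∎

### A.5 Proof of Theorem 5.1(a)

Choose $\eta=\Lambda^{-C_1}$, then $\tau=\Lambda^{-C_2}$, then the constant in the width, each sufficiently large in terms of the previous ones. The exponents hidden in $\lesssim$ do not depend on these choices.

W.h.p. all $2q$ vectors $\theta$ satisfy $\|\theta\|\lesssim\sqrt s$ and $\max_i|\mu_i|\lesssim1$, because $\|\chi(x_i)\|\le1$. For each $i$, one draw gives $|\theta^\top\chi(x_i)|\ge1/(2\kappa)$ with probability at least $0.6$. So w.h.p. some draw has $|\mu_i|\ge1/(2\kappa^4)$. By (A.8) and Proposition 5.7, the algorithm obtains only selectors, and at least one for each $i$.

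**Starting points.** For a selector $v$ for $i$,
$$T(v,\theta)L^\top v=\sum_lr_lc_l(b_l^\top v)\,x_l .$$
The $i$-th coefficient is $r_ic_i^2/\mu_i$, of modulus $\gtrsim1$. By Cauchy–Schwarz, the moduli of the others sum to $\lesssim\eta^{1/5}$. The sampling error is $\lesssim\varepsilon$ by Proposition 5.6. Hence $\hat x$ is within $\beta:=\eta^{1/6}$ of $\pm x_i$.

Since $\|x_i\pm x_l\|\ge\sqrt2/\kappa$ for $l\ne i$, exactly one candidate per sample is stored. Its $\theta$ has $|\mu_i|\gtrsim1$, because $|c_i|\gtrsim1$.

**Refinement.** The vector $v^*=u_i/(\lambda\theta^\top\chi(x_i))$ satisfies $T(v^*,\theta)=x_ix_i^\top$. Its norm is at most a known bound $R_0\lesssim1$. Suppose $\|\hat x-x_i\|\le\beta$; the other sign is identical. Solve the convex program
$$\min_{\|v\|\le R_0,\ \|z\|\le\beta}\big\|\hat T_3(v,\theta)-\hat x\hat x^\top-\hat xz^\top-z\hat x^\top\big\| .$$
The point $(v^*,x_i-\hat x)$ has value $\lesssim\beta^2+\varepsilon$. So at the solution, $x'=\hat x+z$ satisfies
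$$\|T(v,\theta)-x'x'^\top\|\lesssim\beta^2+\varepsilon .$$
Apply this matrix to $x_i^*:=X^{-\top}e_i$, which has norm at most $\kappa$:
$$\big\|\lambda r_i(v^\top Lx_i)\,\theta^\top\chi(x_i)\,x_i-(x'^\top x_i^*)\,x'\big\|\lesssim\beta^2+\varepsilon .\tag{A.10}$$
We have $\|x'-x_i\|\le2\beta$ and $|x'^\top x_i^*-1|\le2\kappa\beta$. So $x'/\|x'\|$ is within $\lesssim\beta^2+\varepsilon$ of $x_i$.

Replace $\hat x$ by this vector and halve $\beta$. This is valid until $\beta\lesssim\varepsilon$, which takes $O(\log m)$ rounds. With the last $v$, set
$$\hat r=\big(\lambda\,(v^\top L\hat x)\,\theta^\top\chi(\hat x)\big)^{-1}.$$
By (A.10), $|\hat r-r_i|\lesssim\varepsilon$. Changing the sign of $\hat x$ multiplies $\hat r$ by $(-1)^k$.

Here and in A.6 we use $O(B+q)$ w.h.p. events, so the total failure probability is at most $\delta$. Since $B$ and $1/\eta$ are at most $m$, the running time is $\mathrm{poly}(m,d)$. ∎

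### A.6 Proof of Theorem 5.1(b)

We now use all $m$ neurons. Let $W\in\mathbb R^{m\times B}$ have rows $w_j^\top$. By Gaussian norm bounds and a union bound, w.h.p. $\|W\|\le3\sqrt m$ and any $B$ rows of $W$ have spectral norm at most $4\sqrt{qB}$. Consequently, for every $h\in\mathbb R^B$,
$$\#\{j:|w_j^\top h|>4\sqrt q\,\|h\|\}<B .\tag{A.11}$$
Let $\hat x$ be within a small distance $\beta$ of $\pm x_i$. None of the events below refers to $\hat x$, so it may depend on $W$.

**Smooth activations.** Take $\kappa$ larger than the supremum of $|\phi'|$ and the Lipschitz constant of $\phi'$. Let $P$ project onto the orthogonal complement of $\operatorname{span}\{\mathbf 1,\phi(Wx_1),\dots,\phi(Wx_B)\}$. The attacker can compute $P$, because the vectors $\phi(Wx_l)$ span the column space of the gradient. Define
$$F(x)=\big(m^{-1/2}P\phi(Wx),\ (\|x\|^2-1)/2\big),$$
and let $J$ be its Jacobian. Then $F(x_i)=0$, and $\|J(x)\|\lesssim1$ for $\|x\|\le2$.

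*Step 1: empirical distances.* Let $\zeta_0$ list an $L^2$-orthonormal basis of $\mathcal S=\operatorname{span}\{1,\psi_1,\dots,\psi_B\}$. Put
$$\zeta_1=\big(\phi'(x_i^\top w)w,\ \phi(-x_i^\top w)\big),\qquad\zeta=(\zeta_0,\zeta_1).$$
The bound on $\operatorname{Cov}\psi$ gives $\|\zeta\|_p\lesssim\sqrt B$, and $\|\mathbb E\zeta\zeta^\top\|\lesssim1$. By symmetrization, (K) and (R), the empirical second moment of $\zeta$ has error $\lesssim\sqrt{B/m}$ w.h.p.

Now take Schur complements. For all unit $h$, the empirical and population squared distances from $h^\top\zeta_1$ to $\mathcal S$ differ by $\lesssim\sqrt{B/m}$.

*Step 2: the Jacobian is bounded below.* For unit $h\perp x_i$, let
$$\Upsilon(w)=\big\langle\mathrm{He}_{k-1}(w),\,(x_i^*)^{\otimes(k-2)}\otimes h\big\rangle ,$$
where $\mathrm{He}_{k-1}(w)$ is the Hermite tensor. Then $\mathbb E\Upsilon=0$ and $\mathbb E\Upsilon^2\le6\kappa^4$. For unit $x$,
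$$\mathbb E[\phi(x^\top w)\Upsilon]=\lambda\,(x^\top x_i^*)^{k-2}\,x^\top h .$$
This vanishes at every $x_l$, so $\Upsilon\perp\mathcal S$. Differentiating along the sphere at $x_i$ gives $\mathbb E[\phi'(x_i^\top w)(h^\top w)\Upsilon]=\lambda$.

Hence $\phi'(x_i^\top w)\,h^\top w$ is at distance $\gtrsim1$ from $\mathcal S$, and Step 1 gives $\|J(x_i)h\|\gtrsim1$. The last coordinate of $F$ controls the component along $x_i$. So the least singular value of $J(x_i)$ is $\gtrsim1$.

*Step 3: convergence.* Let $\|x-x_i\|\le\beta$. By (A.11), $|\phi'(w_j^\top x)-\phi'(w_j^\top x_i)|\lesssim\beta$ outside fewer than $B$ rows, and those rows have norm $\lesssim\sqrt B$. Thus
$$\|J(x)-J(x_i)\|\lesssim\beta+\sqrt{B/m}.$$
Starting from $x^0$ in this ball, iterate $x\leftarrow x-J(x^0)^+F(x)$. Write $F(x)=\bar J(x-x_i)$, where $\bar J$ averages $J$ over the segment from $x_i$ to $x$. The new error is $J(x^0)^+(J(x^0)-\bar J)(x-x_i)$, so each step at least halves the error.

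*Step 4: the starting sign.* Start from whichever of $\pm\hat x$ has the smaller $\|F\|$. There are two cases.

- If $\phi(-z)$ is an affine function of $\phi(z)$, its slope is $\pm1$, by comparing variances. The iteration then commutes with negation, and it converges to $\pm x_i$ from either start.
- Otherwise, (A.1) and Step 1 give $\|F(-x_i)\|\gtrsim1$ for $\kappa$ large in terms of $\sigma$. Since $\|J\|\lesssim1$ and $\beta$ is small, the start near $x_i$ is chosen.

**(Leaky) ReLU.** Here $\phi=\alpha+(1-\alpha)\mathbf 1_{z>0}$ with $0\le\alpha<1$. So $g_j$ is an invertible affine function of $\varsigma_j=\operatorname{sign}(X^\top w_j)$. We use $\ell_1$ decoding, as in Candès and Tao (2005). With $\gamma=1/(10\kappa)$, solve
$$\min_{u,u_0}\sum_{j:\,|\hat x^\top w_j|\ge\gamma/2}\big|u^\top g_j+u_0-\operatorname{sign}(\hat x^\top w_j)\big| .\tag{A.12}$$
Negating $\hat x$ negates the solution, so assume $\|\hat x-x_i\|\le\beta$. Let $\mathcal J=\{j:|x_i^\top w_j|\ge\gamma\}$. W.h.p. $|\mathcal J|\ge m/2$. We claim that w.h.p.
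$$\sum_{j\in\mathcal J}|c^\top\varsigma_j+c_0|\ge\frac{m\|c\|}{10\kappa}\quad\text{for all }c,c_0 .\tag{A.13}$$

To prove this, take $\|c\|=1$. Write $z=X^\top w$ in distribution as $z_0+z_1/\kappa$, with independent $z_0\sim\mathcal N(0,\Gamma-\kappa^{-2}I)$ and $z_1\sim\mathcal N(0,I)$. Resample $z_1$ to get $z'$, with signs $\varsigma'$. Let $\mathcal E$ be the event that $|z_i|\ge\gamma$ and $|z_i'|\ge\gamma$.

Swapping $z_l$ and $z_l'$ for any set of coordinates preserves both the law and $\mathcal E$. The scalar Khintchine inequality and Jensen's inequality give
$$2\,\mathbb E|c^\top\varsigma+c_0|\mathbf 1_{|z_i|\ge\gamma}\ge\mathbb E|c^\top(\varsigma-\varsigma')|\mathbf 1_{\mathcal E}\ge\sqrt2\sum_lc_l^2\,\Pr(\varsigma_l\ne\varsigma_l',\ \mathcal E).$$
Each of these probabilities is at least $\arccos(1-\kappa^{-2})/\pi-1.6\gamma\ge0.29/\kappa$. So the population mean is at least $1/(5\kappa)$.

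For $|c_0|>2\sqrt B$, (A.13) is trivial. For $|c_0|\le2\sqrt B$, symmetrization and contraction bound the expected uniform deviation of the empirical mean by $12\sqrt{B/m}$. McDiarmid's inequality, with differences $3\sqrt B/m$, completes the proof of (A.13).

Now let $\mathcal I=\{j:|w_j^\top(\hat x-x_i)|\ge\gamma/2\}$. By (A.11), $|\mathcal I|<B$. Outside $\mathcal I$, every target in (A.12) equals $\varsigma_{ji}$, and every index of $\mathcal J$ appears in the sum.

For any $(u,u_0)$, write $h_j=u^\top g_j+u_0-\varsigma_{ji}=c^\top\varsigma_j+c_0$. Since $m\ge88\kappa B^{3/2}$, (A.13) gives
$$\|h\|_\infty\le\frac1{|\mathcal J|}\sum_{j\in\mathcal J}|h_j|+2\sqrt B\|c\|\le\frac1{4B}\sum_{j\in\mathcal J}|h_j| .$$
So the objective exceeds its value at $h=0$ by at least
$$\sum_{j\in\mathcal J}|h_j|-2B\|h\|_\infty\ge2B\|h\|_\infty .$$
Any solution within 1 of the optimum therefore has $\|h\|_\infty\le1/2$, and rounding reveals every $\varsigma_{ji}$.

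By (A.13), the linear system $u^\top g_j+u_0=\varsigma_{ji}$ has a unique solution. Its $u$ is a nonzero multiple of $x_i^*$. Inverting the matrix of these $B$ vectors and normalizing gives each $\pm x_i$ exactly.

**Signs and labels.** We now know $\tilde x_i=\iota_ix_i$ to any precision. The $i$-th coordinate of $g_j$ in this basis is $\iota_ir_i\,\phi(\iota_i\tilde x_i^\top w_j)$. Regress it on the two features $\phi(\tilde x_i^\top w_j)$ and $-\phi(-\tilde x_i^\top w_j)$.

If $\phi$ is neither even nor odd, these features are linearly independent in $L^2$. By Hoeffding's inequality, their empirical Gram matrix is w.h.p. bounded below by a constant depending on $\sigma$. The coefficients are $(r_i,0)$ or $(0,r_i)$, which reveals $\iota_i$ and $r_i$. Then $y_i=f(x_i)-r_i$.

If $\phi$ is even or odd, regressing on each feature separately gives the two stated pairs. All these operations amplify errors by at most $\mathrm{poly}(m)$. ∎

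### A.7 Proof of Theorem 5.3

We first record a dimension count. Let $\Psi(\vartheta,w)$ be analytic, where $\vartheta$ ranges over a manifold of dimension less than $m$. Suppose $\Psi(\vartheta,\cdot)\not\equiv0$ for every $\vartheta$. Then almost surely no $\vartheta$ satisfies $\Psi(\vartheta,w_j)=0$ for all $j$.

Indeed, at each such zero, some derivative $\partial_w^{\alpha_j}\Psi$ vanishes and has nonzero $w$-gradient. For fixed multi-indices $\alpha_j$, these conditions define a submanifold of codimension $m$ in $(\vartheta,w_1,\dots,w_m)$. Its dimension is less than that of the weight space, so its projection there is null. There are only countably many choices of multi-indices.

(a) Apply the count to $c^\top\psi(w)$ with $\|c\|=1$. It shows that the gradient matrix has rank $B$. Any other batch with this gradient therefore consists of linearly independent vectors $x$ in the data span, each with $\phi(Wx)\in\operatorname{span}_l\phi(Wx_l)$.

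Next apply the count to $\phi(x^\top w)-c^\top\psi(w)$, where $x$ is a unit vector in the span other than $\pm x_1,\dots,\pm x_B$. There are $2B-1<m$ parameters. None of these functions vanishes identically. Otherwise its Hermite coefficient would give $x^{\otimes(k-1)}=\sum_lc_lx_l^{\otimes(k-1)}$. Contracting $k-2$ times with an $x_i^*$ not orthogonal to $x$ would then force $x=\pm x_i$. This proves (a).

(b) The full gradient is an analytic map from $(\mathbb S^{d-1})^B$ to $\mathbb R^{m(d+1)}$. Its rank is constant on an open set of full measure, and is less than $B(d-1)$. By the constant rank theorem, its fibers in that set have positive dimension. ∎
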